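# How small can the penalty be? Hypothesis stability of regularized logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard bound on the stability of $L_2$-regularized logistic regression with penalty $\lambda$ and $m$ examples is $O(1/(\lambda m))$. It is used for both hypothesis and pointwise hypothesis stability, and it is vacuous once $\lambda\le 1/m$. We ask how small the penalty can be before each kind of stability is actually lost. We allow all distributions with bounded inputs, in all dimensions, and losses that are Lipschitz in the predicted probability. Pointwise hypothesis stability is indeed lost at $\lambda\approx 1/m$. Hypothesis stability survives much longer: up to logarithmic factors, its worst-case value is
$$\min\{1,\ \lambda^{-1/2}m^{-1}+\lambda^{-3/4}m^{-5/4}\}\qquad(0<\lambda\le1).$$
The critical penalty is therefore $m^{-5/3}$. The upper bound comes from a reversible walk on training sets. The lower bound comes from a distribution on which logistic regression computes a parity of its own training set. As a consequence, the leave-one-out error is consistent under every distribution at penalties for which the training error is not.

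## 1 Introduction

A learning algorithm is stable if no single training example has much influence on its outcome. Hypothesis stability measures this influence at a fresh test example, and it controls the leave-one-out error. Pointwise hypothesis stability measures it at the removed example, and it controls the training error. The first notion goes back to Devroye and Wagner [6] and Kearns and Ron [8]. Both were systematized by Bousquet and Elisseeff [5], who also proved that $L_2$-regularized algorithms are uniformly stable at rate $1/(\lambda m)$.

Arsov, Pavlovski and Kocarev [2] studied the two notions for logistic regression, with losses that are Lipschitz in the predicted probability. They state the same bound of order $1/(\lambda m)$ for both, and describe the two as equivalent for this algorithm. Without a penalty, their bound involves the smallest eigenvalue of the Hessian instead of $\lambda$, and they conclude that the algorithm is unstable. This leaves open where stability ends as the penalty decreases. The question matters in practice, since a fixed penalty on the *sum* of the losses, a common software default, corresponds to $\lambda\asymp1/m$.

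The dimension-free, distribution-free bounds that we know of all retain the factor $1/(\lambda m)$. These include the leave-one-out bounds of Zhang [13] and the hypothesis stability bounds of Aghbalou and Staerman [1], who multiply it by a factor depending on the risk of a reference predictor. Rahnama Rad, Zhou and Maleki [11] do reach $\lambda\asymp1/m$ for the leave-one-out error. They assume that the dimension $d$ is proportional to $m$ and that the input covariance has norm $O(1/d)$. Lei [9] surveys the uses of stability in cross-validation.

This paper makes the following contributions:

1. We determine the worst-case hypothesis stability for every $\lambda\le1$, up to logarithmic factors. At $\lambda=1/m$ it is about $m^{-1/2}$, whereas the worst-case pointwise stability is of constant order. The two notions are therefore not equivalent.
2. We bound hypothesis stability by the square root of a pointwise stability, with a gain of $m^{-1/2}$ and no dependence on the dimension or the Hessian.
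3. We derive a distribution-free generalization bound that remains informative down to $\lambda\approx m^{-5/3}$.

Section 2 fixes the notation, Section 3 proves the stability results, Section 4 gives the generalization bound, and Section 5 concludes.

## 2 Prerequisites and notation

Inputs lie in the unit ball of a Euclidean or separable Hilbert space, and labels lie in $\{-1,1\}$. For a ball of radius $Q$, replace $\lambda$ by $\lambda/Q^2$. We multiply each input by its label, so that an example is a single vector $x$ drawn from a distribution $P$ on the unit ball.

A sample $T$ is a multiset, and $T+x$ is $T$ with $x$ added. Put
$$\sigma(u)=\frac1{1+e^{-u}},\qquad \phi(u)=\ln(1+e^{-u}),\qquad \mu=\lambda m,\qquad L=\ln m .$$
The algorithm returns the minimizer $\theta_T$ of
$$J_T(\theta)=\sum_{x\in T}\phi(x\cdot\theta)+\frac\mu2\|\theta\|^2 .$$
As in [5], $\mu$ is held fixed when an example is removed or added. Comparison with $\theta=0$ gives $\|\theta_T\|^2\le 2|T|\ln2/\mu$. The probability predicted for the correct label of $x$ is $\sigma(x\cdot\theta_T)$.

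Throughout, $S\sim P^{m-1}$, $z\sim P$ and $x\sim P$ are independent. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1 (Hypothesis stability).**
$$\beta_h(P)=\mathbf E\,|\sigma(x\cdot\theta_{S+z})-\sigma(x\cdot\theta_S)|.$$

**Definition 2.2 (Pointwise hypothesis stability).**
$$\beta_{ph}(P)=\mathbf E\,|\sigma(z\cdot\theta_{S+z})-\sigma(z\cdot\theta_S)|.$$

These are the stabilities for the absolute loss. For any loss that is $\tau$-Lipschitz in the predicted probability, such as the Brier score, the stabilities are at most $\tau\beta_h$ and $\tau\beta_{ph}$.

We write $\beta_h^*(m,\lambda)$ and $\beta_{ph}^*(m,\lambda)$ for the suprema over all dimensions and all $P$. Both are nonincreasing in $\lambda$, because multiplying the inputs by $t\le1$ and the penalty by $t^2$ leaves all predictions unchanged.

**Lemma 2.1 (Effect of one example).** *Let*
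$$\delta=\theta_{T+x}-\theta_T,\qquad \alpha=\sigma(-x\cdot\theta_{T+x}),\qquad \mathcal E(T,x)=\alpha\,x\cdot\delta,$$
*and let $\rho(u,v)=(\sigma(u)-\sigma(v))(u-v)$. Then*
$$\mu\|\delta\|^2+\sum_{x'\in T}\rho(x'\cdot\theta_T,\,x'\cdot\theta_{T+x})=\mathcal E(T,x),\tag{1}$$
$$0\le x\cdot\delta\le\|\delta\|\le\alpha/\mu,\qquad \mathcal E(T,x)\le\phi(x\cdot\theta_T)-\phi(x\cdot\theta_{T+x})\le1/\mu,\tag{2}$$
$$\rho(u,v)\ge\max\Big\{4(\sigma(u)-\sigma(v))^2,\ 4\big(\sqrt{\sigma'(u)}-\sqrt{\sigma'(v)}\big)^2,\ \tfrac13\sigma'(u)\min(1,|u-v|)^2\Big\}.\tag{3}$$

*Proof.* We have $\nabla J_T(\theta_{T+x})-\nabla J_T(\theta_T)=\alpha x$. Taking the inner product with $\delta$ gives (1). Then (2) follows from $\rho\ge0$ and the fact that $\phi$ is convex and 1-Lipschitz.

The first bound in (3) uses $\sigma'\le1/4$. The other two use $|\sigma''|\le\sigma'$ (compare [3]). This gives $|(\sqrt{\sigma'})'|\le\sqrt{\sigma'}/2$, to which we apply Cauchy–Schwarz, and it gives $\sigma'(u+t)\ge e^{-|t|}\sigma'(u)$. ∎

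We also use a maximal inequality of Naor, Peres, Schramm and Sheffield [10, Lemma 5.1]. For a stationary reversible finite Markov chain $(U_t)$ and a real function $F$,
$$\mathbf E\max_{t\le k}\,(F(U_t)-F(U_0))^2\le100\,k\,\mathbf E\,(F(U_1)-F(U_0))^2.\tag{4}$$

## 3 Hypothesis and pointwise hypothesis stability of regularized logistic regression

We begin with the pointwise notion, for which the classical bound is tight.

**Example 3.1 (Pointwise hypothesis stability).** *We have $\beta_{ph}^*(m,\lambda)\asymp\min\{1,1/(\lambda m)\}$.*

*Proof.* The upper bound is (2). For the lower bound, let $P$ be uniform on $m^2$ orthonormal vectors. With probability at least $1-1/m$, the example $z$ does not occur in $S$. Its margin then moves from $0$ to the solution of $\mu u=\sigma(-u)$, which is at least $\min\{1,1/(4\mu)\}$. ∎

The main result is the following.

**Theorem 3.1 (Worst-case hypothesis stability).** *Let*
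$$r(m,\lambda)=\min\{1,\ \lambda^{-1/2}m^{-1}+\lambda^{-3/4}m^{-5/4}\}.$$
*For all $m$ larger than an absolute constant and all $0<\lambda\le1$,*
$$\frac{c\,r(m,\lambda)}{\ln^5m}\ \le\ \beta_h^*(m,\lambda)\ \le\ C\,r(m,\lambda)\ln^4m .$$

For $\lambda=m^{-a}$, this gives the following rates, up to logarithmic factors.

| Range of $a$ | $\beta_{ph}^*$ | $\beta_h^*$ |
|---|---|---|
| $0\le a\le1$ | $m^{-(1-a)}$ | $m^{-(1-a/2)}$ |
| $1\le a\le5/3$ | $1$ | $m^{-(5-3a)/4}$ |
| $a\ge5/3$ | $1$ | $1$ |

The theorem is deduced from Theorems 3.2–3.4 at the end of this section.

### 3.1 From training examples to test examples

Identity (1) shows that adding $z$ barely changes the predictions at most *training* examples. The difficulty is to say the same of test examples, since the fitted models need not obey any uniform law of large numbers when $\mu\le1$.

The next lemma makes this transfer. In its application, $G(S)$ is a set of test examples whose predictions change, and $w$ measures the curvature of the loss at an example.

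**Lemma 3.1 (Transfer).** *Let $m\ge3$, and let $P$ have finite support $X$ in the unit ball. Attach a set $G(S)\subseteq X$ and a vector $\delta(S)$ to each sample $S$ of size $m-1$. Attach a function $w_W:X\to[0,1]$ to each sample $W$ of size $m-1$ or $m$. Let $s,R>0$, $M\ge1$ and $N\ge0$ be such that, whenever $x\in G(S)$:*

1. *$\|\delta(S)\|\le R$, $\ |x\cdot\delta(S)|\ge s$, and $w_{S+x}(x)=1$;*
2. *$\sum_{x'\in S}(w_{S+x}(x')-w_S(x'))^2\le M$;*
3. *at most $N$ members $x'$ of $S$ have both $w_S(x')\ge1/4$ and $|x'\cdot\delta(S)|\ge s/2$.*

*Then $p=\mathbb P[x\in G(S)]$ and $q=\mathbb P[G(S)\ne\emptyset]$ satisfy*
$$p^2\le \frac{Cq}{m}\Big(N+\frac{MR^2}{s^2}\ln m\Big).$$

*Proof.* Assume $p>0$, so that $R\ge s$ and $q\ge p$. We construct a walk that repeatedly removes a randomly chosen example. We then show that, if $p$ were too large, these random choices could be predicted.

*Step 1: pruning.* Form a bipartite graph. Its upper vertices are the tuples $U\in X^m$. Its lower vertices are the pairs $(i,S)$ with $i\le m$, $S\in X^{m-1}$ and $G(S)\ne\emptyset$. Join $U$ to $(i,U^{\setminus i})$ by an edge of weight $P^m(U)$ if the $i$-th entry $U(i)$ belongs to $G(U^{\setminus i})$. The total weight is $mp$.

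Let $I(U)$ be the set of indices $i$ of the current edges at $U$. Let $G_i(S)$ be the set of values $U(i)$ along the current edges at $(i,S)$. Repeatedly delete any vertex with $|I(U)|<mp/4$ or $P(G_i(S))<p/(4q)$. The total weight deleted is at most $mp/4+mq\cdot p/(4q)=mp/2$. Hence a nonempty graph remains, in which
$$|I(U)|\ge mp/4,\qquad P(G_i(S))\ge p/(4q).$$

*Step 2: the walk.* Draw $U_0$ with probability proportional to $|I(U)|P^m(U)$. At step $t$, choose $i_t$ uniformly from $I(U_{t-1})$, and put
$$x_t=U_{t-1}(i_t),\qquad S_t=U_{t-1}^{\setminus i_t},\qquad G_t=G_{i_t}(S_t),\qquad \delta_t=\delta(S_t).$$
Obtain $U_t$ by replacing $x_t$ with a draw from $P(\cdot\mid G_t)$.

The probability that $(U_0,i_1,U_1)=(U,i,U')$ is proportional to
$$P^{m-1}(S)\,P(U(i))\,P(U'(i))\,/\,P(G_i(S)),\qquad S=U^{\setminus i}.$$
This is symmetric in $U$ and $U'$, so the walk is stationary and reversible. In particular, given $(i_t,U_t,i_{t+1},U_{t+1},\dots)$, the removed example $x_t$ has law $P(\cdot\mid G_t)$.

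We run the walk for $k$ steps, where
$$K=\lceil16q/p\rceil,\qquad D=\lceil16R^2/s^2\rceil,\qquad k=\lceil10KD\ln m\rceil .$$

*Step 3: a few directions cover most removed examples.* Build a set $\mathcal J$ of times by scanning $t=k,\dots,1$. Include $t$ if the sets $G_j$ with $j\in\mathcal J$, $j>t$, cover less than $3/4$ of the mass of $G_t$. Each inclusion adds mass at least $p/(16q)$ to their union, so $|\mathcal J|\le K$.

Call $t$ *covered* if $x_t\in\bigcup_{j\in\mathcal J}G_j$. The set $\mathcal J\cap[t,k]$ and the corresponding sets $G_j$ are determined by $(i_t,U_t,\dots,U_k)$. By Step 2, each $t$ is therefore covered with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least $k/2$ times are covered. For a covered $t$, condition 1 gives $|x_t\cdot\delta_j|\ge s$ for some $j\in\mathcal J$.

*Step 4: these directions meet few candidates for removal.* Let $F_i(U)=w_U(U(i))$. Conditions 1 and 2 give $\sum_i(F_i(U_1)-F_i(U_0))^2\le4M$.

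Call an index $i$ *restless* if it equals some $i_t$, or if $|F_i(U_t)-F_i(U_0)|>1/4$ for some $t\le k$. By (4), the expected number of restless indices is at most $k+6400kM$. So with probability at least $3/4$ there are at most $30000\,kM$ of them.

An index $i\in I(U_{t-1})$ has $F_i(U_{t-1})=1$. If it is not restless, it holds the same example throughout the walk and has $F_i(U_j)\ge1/2$ for all $j$. By conditions 2 and 3, for each $j\ge1$ at most $N+16M+1$ indices have both $F_i(U_j)\ge1/2$ and $|U_j(i)\cdot\delta_j|\ge s/2$. Hence, with probability at least $3/4$, for all $t$,
$$\Big|\Big\{i\in I(U_{t-1}):\max_{j\in\mathcal J}|U_{t-1}(i)\cdot\delta_j|\ge s/2\Big\}\Big|\le Z:=30000\,kM+K(N+17M).\tag{5}$$

*Step 5: prediction.* Suppose that $Z\le mp/64$. Then $k,K\le m$. We combine the perceptron mistake bound with a count of its possible executions, as in the expert construction of [4].

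A *program* acts on vectors $v_1,\dots,v_K$, all initially zero. It is a list of at most $KD$ instructions of the form "before step $t$, add $\pm(s/4)U_{t-1}(i)$ to $v_l$". There are at most $(2kKm+1)^{KD}\le m^{4KD}$ programs. Before step $t$, a program predicts the set
$$C_t=\Big\{i\in I(U_{t-1}):\max_l|U_{t-1}(i)\cdot v_l|\ge3s/4\Big\}.$$
It *succeeds* at $t$ if $i_t\in C_t$ and $|C_t|\le|I(U_{t-1})|/16$.

For a fixed program, success at $t$ has conditional probability at most $1/16$ given the past. The program therefore has $k/2$ or more successes with probability at most $2^k16^{-k/2}=2^{-k}$. The probability that some program does so is at most $m^{4KD}2^{-k}\le m^{-2}<1/4$.

On the other hand, the events of Steps 3 and 4 hold together with probability at least $1/4$. Fix such a trajectory, and assign a separate vector $v$ to each $\delta_j$, $j\in\mathcal J$. Before each step $t$, as long as some member $y$ of $U_{t-1}$ has $|y\cdot(v-\delta_j)|>s/4$, add $\pm(s/4)y$ to $v$, with the sign that reduces this error. Each update lowers $\|v-\delta_j\|^2$ by at least $s^2/16$, so each vector is updated at most $D$ times.

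These updates form a program. Its set $C_t$ is contained in the set in (5), so $|C_t|\le mp/64\le|I(U_{t-1})|/16$. Moreover, $C_t$ contains $i_t$ whenever $t$ is covered. The program thus has at least $k/2$ successes, a contradiction.

Hence $mp/64<Z\le C(q/p)(N+MD\ln m)$, which is the claim. ∎

### 3.2 The upper bound

Define
$$\eta=\max_{k\in\{m-1,\,m\}}\ \mathbf E_{T\sim P^k,\,z\sim P}\big[\phi(z\cdot\theta_T)-\phi(z\cdot\theta_{T+z})\big].$$
This is the pointwise hypothesis stability for the cross-entropy loss, taken at two adjacent sample sizes.

**Theorem 3.2 (Upper bound on hypothesis stability).** *For $m\ge3$, $1/m\le\mu\le m$ and every $P$,*
$$\beta_h(P)\le CL^4\sqrt{\frac{\eta\,(1+1/\mu)}m}+\frac1m,\qquad\text{and}\qquad\eta\le4\min\{\mu^{-1},\mu^{-1/2}\}.$$

*Proof.* We first bound $\eta$. By (2), $\eta\le1/\mu$. For $|T|=k$, the average training loss of $\theta_T$ is at most $\ln2$, and $\|\theta_T\|\le\sqrt{2k\ln2/\mu}$. The standard Rademacher bound for a 1-Lipschitz loss on this ball gives
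$$\eta\le\mathbf E\,\phi(z\cdot\theta_T)\le\ln2+2\sqrt{2\ln2/\mu},$$
where $k$ attains the maximum. For $\mu\le1$ this is at most $4/\sqrt\mu$.

Both $\beta_h$ and $\eta$ are expectations of bounded continuous functions of the examples. By weak approximation, we may assume that $P$ has finite support.

*A decomposition.* Name the two samples $S$ and $S+z$ as $T$ and $T'$ in such a way that $x\cdot\theta_T\le x\cdot\theta_{T'}$. Put
$$u=x\cdot\theta_T,\qquad \bar u=x\cdot\theta_{T'},\qquad u'=x\cdot\theta_{T+x},\qquad g=u'-u,$$
$$\Delta=\sigma(\min\{u',\bar u\})-\sigma(u).$$
By (2), $g\ge0$ and $\bar u\le x\cdot\theta_{T'+x}$. Therefore
$$\sigma(\bar u)-\sigma(u)\le\Delta+|\sigma(x\cdot\theta_{S+x+z})-\sigma(x\cdot\theta_{S+x})|.$$
In the last term, $x$ is one of the $m$ exchangeable members of $S+x$. By (1)–(3), this term has second moment at most $\eta/(4m)$. It remains to bound $\mathbf E\Delta$.

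*Classes.* Triples $(S,z,x)$ with $\Delta<1/m$ contribute at most $1/m$. For the others:

- Both $g$ and $\bar u-u$ are at least $4/m$, and both $u'$ and $\bar u$ are at least $-L$.
- By (2), $\sigma(-u')\ge\mu g\ge m^{-2}$. Hence $u'\le2L$ and $g\le3L+(\bar u-u)$.
- By (1) and (2), $\bar u-u\le m$ and $m^{-3}\le\mathcal E(S,z)\le m$.

Divide these triples into $O(L^3)$ classes according to:

- whether $T=S$, and whether $g\le1$;
- the integer $j$ with $u'\in[j,j+1)$;
- the power of two $s$ with $\bar u-u\in[s,2s)$;
- the power of two $H$ with $\mathcal E(S,z)\in(H/2,H]$.

Fix a nonempty class, and put $a=\sigma'(j)/e$, $b=\sigma(j+1)$ and $\hat s=\min\{1,s\}$. On this class,
$$a\le\sigma'(u')\le e^2a,\qquad b/e\le\sigma(u')\le b.$$

*Applying Lemma 3.1.* Fix $z$. Let $G(S)$ be the set of $x$ for which $(S,z,x)$ is in the class, and let $\delta(S)=\theta_{S+z}-\theta_S$. Define
$$w_W(x')=\min\Big\{1,\sqrt{\sigma'(x'\cdot\theta_{W^\circ})/a}\Big\},$$
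where $W^\circ=W$ if the class has $T=S$, and $W^\circ=W+z$ otherwise.

Condition 1 holds with $R^2=H/\mu$, by (1).

For condition 2, apply (1) and (3) to the pair $(T,x)$. The sum is at most
$$\frac{\mathcal E(T,x)}{4a}=\frac{\sigma'(u')\,g}{4a\,\sigma(u')}\le M:=\frac{C(L+s)}b .$$

For condition 3, each example being counted contributes at least $ca\hat s^2$ to the sum in (1) for the pair $(S,z)$, by (3). So we may take $N=CH/(a\hat s^2)$.

*Combining the estimates.* Let $\Delta_*$ be the supremum of $\Delta$ on the class. Since $\sigma'\le\sigma\le b$ on $[u,u']$, we have $\Delta_*\le2b\hat s$. Hence
$$\Delta_*^2\,MR^2/s^2\le CLH/\mu .$$
If the class has $g\le1$, then $\sigma'\le e^3a$ on $[u,u']$. So $\Delta_*\le Ca\hat s$ and $\Delta_*^2N\le CH$. If the class has $g>1$, then $\sigma(-u')\ge\mu$. So $a\ge c\mu b$ and $\Delta_*^2N\le CH/\mu$.

Writing $p_z,q_z$ for the probabilities in Lemma 3.1, we obtain
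$$\Delta_*p_z\le CL\sqrt{q_zH(1+1/\mu)/m}.$$
By (2) and Markov's inequality, $\mathbf E\,q_z\le\mathbb P[\mathcal E(S,z)>H/2]\le2\eta/H$. By Jensen's inequality, the class contributes at most $CL\sqrt{\eta(1+1/\mu)/m}$ to $\mathbf E\Delta$. Summing over the classes completes the proof. ∎

### 3.3 Lower bounds

For large penalties, pure noise in dimension about $1/\lambda$ attains the rate.

**Theorem 3.3 (Lower bound for large penalties).** *If $1\le\mu\le m$, then $\beta_h^*(m,\lambda)\ge c/\sqrt{\mu m}$.*

*Proof.* Let $d=\lceil1/\lambda\rceil\le m$, and let $P$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $\theta_+$ and $\theta_-$ be the outcomes on $S+z$ and $S+(-z)$, and put $\delta=\theta_+-\theta_-$. By symmetry and the triangle inequality,
$$2\beta_h(P)\ge\mathbf E|\sigma(x\cdot\theta_+)-\sigma(x\cdot\theta_-)|.$$

Since $\phi(-t)=\phi(t)+t$, we have $\nabla J_{S+z}(\theta_-)=-z$, a unit vector. An $m\times d$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt d)$ with probability at least $1/2$ [12, Theorem 4.4.5]. On that event, the Hessian of $J_{S+z}$ lies everywhere between $\mu I$ and $C\mu I$. Hence $c/\mu\le\|\delta\|\le1/\mu\le1$.

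Condition on $S$ and $z$. The fourth moment of $x\cdot\delta$ is at most three times the square of its second moment. By the Paley–Zygmund inequality, $|x\cdot\delta|\ge\|\delta\|/(2\sqrt d)$ with probability at least $3/16$.

Also $\mathbf E_x(x\cdot\theta_+)^2\le2\ln2$, so $|x\cdot\theta_+|>4$ with probability less than $0.09$. With constant probability, the two predictions thus differ by at least $c\,\sigma'(5)/(\mu\sqrt d)\ge c/\sqrt{\mu m}$. ∎

For small penalties, we make the training objective evaluate a circuit. Parity is the standard source of instability [8], and it is classical that linear programs can simulate circuits [7]. Here the circuit has to be assembled from an i.i.d. sample, and its output has to stay correct under the pull of the examples that read it.

**Theorem 3.4 (Lower bound for small penalties).** *If $m$ is large and $m^{-2/3}\le\mu\le L^{-6}$, then*
$$\beta_h^*(m,\lambda)\ge c\,L^{-2}\mu^{-3/4}m^{-1/2}.$$

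*Proof.* All asymptotic notation below is uniform in $\mu$. Put
$$B=\mu^{-1/2}\in[L^3,m^{1/3}],\qquad s=10^{-3}\mu^{-3/4}m^{-1/2}\le10^{-3},\qquad\kappa=1+1/L .$$
Take a complete binary tree with root $o$ and $n$ leaves, where $m/(2L^2)<n\le m/L^2$. Denote the children of a node $v$ by $v',v''$, and its parent by $v^\uparrow$. Set
$$\omega_v=10^{-3}\kappa^{2\,\mathrm{depth}(v)}\le1/50,\qquad \omega_{o^\uparrow}=0 .$$

*The distribution.* The coordinates of $\theta$ are a scale $h$, a value $a_v$ for each node, a slack $\xi_v$ for each internal node, and $\zeta_1,\dots,\zeta_{m^3}$. For internal $v$ and signs $\epsilon,\epsilon'$, define
$$\Phi_v^{\epsilon\epsilon'}=\kappa(\epsilon a_{v'}+\epsilon'a_{v''})-\epsilon\epsilon'a_v,\qquad \Phi_v=\max_{\epsilon,\epsilon'}\Phi_v^{\epsilon\epsilon'}\ge0.$$
Also define
$$\Omega=\sum_{v\text{ internal}}\omega_v\xi_v+\sum_{v\text{ leaf}}\omega_va_v .$$
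The table specifies each example $x$ by the linear form $x\cdot\theta$.

| Example | $x\cdot\theta$ | Probability |
|---|---|---|
| lower clamp, for every $v$ | $(h+a_v)/3$ | $3L/m$ each |
| upper clamp, for internal $v$ | $(h-a_v)/3$ | $3L/m$ each |
| four gates, for internal $v$ | $(\xi_v-\Phi_v^{\epsilon\epsilon'})/3$ | $3L/m$ each |
| switch, for each leaf $v$ | $(a_v-h)/3$ | $1/m$ each |
| two anchors | $h/B$ and $-h/B$ | $3/8$ and $1/8$ |
| cost | $(\Gamma h-\Omega)/m$ | $1/8$ |
| probes | $\pm sa_o/B+\zeta_l/2$ | $1/8$ in total, uniform in sign and $l$ |
| zero | $0$ | the remainder |

Given a sample $T$, put $b_v=1$ at a leaf whose switch occurs in $T$, and $b_v=-1$ at the other leaves. At internal nodes put $b_v=b_{v'}b_{v''}$. Let
$$\Gamma(T)=(2\kappa-1)\sum_{v\text{ internal}}\omega_v+\sum_{v\text{ leaf}}\omega_vb_v .$$
The constant in the table is $\Gamma=\mathbf E\,\Gamma(S)$. For large $m$, all the examples have norm at most 1 and the remainder is positive.

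Call $T$ *typical* if:

- every clamp and every gate occurs in it;
- no two of its probes share an index $l$;
- the counts of each anchor, of the cost example, and of probes of each sign are within $L\sqrt m$ of $m$ times their probabilities;
- $|\Gamma(T)-\Gamma|\le L\sqrt m$.

By union bounds and the bounded differences inequality, each of $S$ and $S+z$ is typical with probability $1-O(1/m)$.

**Claim.** *If $T$ is typical and $|T|\le m$, then $\theta_T$ satisfies $B/2<h<2B$ and $|a_v-b_vh|\le9L$ for all $v$.*

To prove the claim, let $\theta$ minimize $J_T$ subject to $B/2\le h\le2B$ and $|a_v|\le3B$ for all $v$. We call $-\nabla J_T$ the *force*. It vanishes on the unconstrained coordinates. On $a_v$ it can be positive only if $a_v=3B$, and negative only if $a_v=-3B$.

A clamp, gate or switch with form $t/3$ that occurs $n_t\ge1$ times exerts the force $A\nabla t$, where $A=n_t\sigma(-t/3)/3$. Thus
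$$t\le0\ \Rightarrow\ A\ge1/6,\qquad t\ge9L\ \Rightarrow\ A\le m^{-2}.\tag{6}$$
The cost example exerts the force $-F\omega_v$ on each coordinate appearing in $\Omega$. Here $F\in(0,1)$ is its count divided by $m$, times $\sigma((\Omega-\Gamma h)/m)$. Note also that $\mu B\le L^{-3}$.

*Step 1: slacks.* Balance on $\xi_v$ gives $\sum A=F\omega_v+\mu\xi_v$, where the sum is over the four gates at $v$. If $\xi_v\ge\Phi_v+9L$, the left side is at most $4m^{-2}<\mu\xi_v$, which is impossible. Hence $\xi_v<\Phi_v+9L\le11B$. The right side is then below $1/6$, so (6) gives $\xi_v>\Phi_v$. In summary,
$$\Phi_v<\xi_v<\Phi_v+9L,\qquad\sum A=F\omega_v+O(L^{-3}).\tag{7}$$

*Step 2: probes.* Consider a probe in $T$, and put $t=\pm sa_o/B$ according to its sign, so that $|t|\le3s$. Balance on its coordinate gives $\zeta_l=\psi/(2\mu)$, where $\psi=\psi(t)$ solves
$$\psi=\sigma\big(-t-\psi/(4\mu)\big).$$
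Implicit differentiation gives $|\psi'|\le4\mu$. Also $\psi\le8\mu L$, since otherwise the right side would be below $e\,m^{-2}<8\mu L$.

The counts of the two signs differ by at most $2L\sqrt m$. So the total force of the probes on $a_o$ has absolute value at most
$$\frac sB\big(2L\sqrt m\cdot8\mu L+m\cdot4\mu\cdot6s\big)=o(1)+24\cdot10^{-6}<3\cdot10^{-5}.\tag{8}$$

*Step 3: clamps and switches hold.* By (7) and (8), the total force on $a_v$ from everything except its own clamps and switch is less than $1/10$ in absolute value.

Suppose that $a_v\le-h$. The lower clamp then pushes up by at least $1/6$, and any upper clamp is negligible by (6). The net force is positive, which is impossible. The same argument applies to upper clamps and to switches that are present. Writing $d_v=a_v-b_vh$, we conclude that
$$|a_v|<h\ \text{ at internal nodes},\qquad d_v>0\ \text{ at leaves}.$$
In particular, $b_vd_v<0$ at internal nodes.

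*Step 4: the cost example pulls with constant strength.* By (7),
$$\xi_v\ge\Phi_v^{b_{v'}b_{v''}}=(2\kappa-1)h+\kappa(b_{v'}d_{v'}+b_{v''}d_{v''})-b_vd_v .$$
Summing with the weights $\omega_v$, and using $\omega_v>\kappa\omega_{v^\uparrow}$ and Step 3,
$$\Omega-h\Gamma(T)\ge\sum_{v\text{ internal}}(\kappa\omega_{v^\uparrow}-\omega_v)b_vd_v+\sum_{v\text{ leaf}}(\omega_v+\kappa\omega_{v^\uparrow}b_v)d_v\ge0 .$$
The margin of the cost example is therefore at most $2BL/\sqrt m=o(1)$. Hence $F\ge1/20$, and
$$F(\omega_v-\kappa\omega_{v^\uparrow})\ge c/L\quad\text{for all }v,\qquad F\omega_o\ge5\cdot10^{-5}.\tag{9}$$

*Step 5: the circuit is evaluated correctly.* We prove $|d_v|\le9L$ by induction from the leaves.

If $d_v>9L$ at a leaf, its clamp and any switch are negligible by (6). The net force on $a_v$ is then at most $-F\omega_v+\kappa F\omega_{v^\uparrow}+O(L^{-3})$. This is negative by (9), which is impossible.

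Now let $v$ be internal, with $|d_{v'}|,|d_{v''}|\le9L$. Since $|a_v|<h$, the form $\Phi_v^{b_{v'}b_{v''}}$ exceeds each of the other three by at least
$$2(\kappa-1)h-36\kappa L\ge B/L-40L\ge9L .$$
By (6) and (7), its gate has $A=F\omega_v+O(L^{-3})$, and the other three gates are negligible. This gate pushes $a_v$ in the direction $b_v$.

If $b_va_v<h-9L$, the clamp opposing this direction is negligible. The net force in direction $b_v$ is then at least $F\omega_v-\kappa F\omega_{v^\uparrow}-O(L^{-3})$, less the probe force (8) when $v=o$. This is positive by (9), which is again impossible. Together with Step 3, this gives $|d_v|\le9L$.

*Step 6: the constraints are inactive.* We now have $|a_v|<3B$ for all $v$, so every partial derivative of $J_T$ except $\partial_h$ vanishes. Therefore
$$h\,\partial_hJ_T=\theta\cdot\nabla J_T=\mu\|\theta\|^2-\sum_{x\in T}\sigma(-x\cdot\theta)\,x\cdot\theta .$$
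All terms other than the anchors contribute $o(m)$:

- The penalty contributes $O(\mu nB^2+\mu mL^2)=o(m)$.
- Each clamp, gate and switch has $A\le1$. For gates this is (7). For the others it follows from balance on $a_v$, since at a leaf they all push upward, and at an internal node one clamp is negligible. Their forms satisfy $0<t=O(B)$, so by (6) they contribute $\sum At=O(nL)=o(m)$.
- The probes contribute $O(\mu mL^2)=o(m)$, by Step 2.
- By (7) and Step 5, $\Omega=h\Gamma(T)+O(nL)$. So the cost example has margin $o(1)$ in absolute value, and contributes $o(m)$.

It follows that
$$h\,\partial_hJ_T=\frac{mh}{8B}\big(\sigma(h/B)-3\sigma(-h/B)\big)+o(m).$$
This is negative at $h=B/2$ and positive at $h=2B$, so the minimizer is at neither endpoint. Hence $\nabla J_T(\theta)=0$ and $\theta=\theta_T$, which proves the claim.

*Conclusion.* The example $z$ is a switch absent from $S$ with probability $(n/m)(1-1/m)^{m-1}\ge c/L^2$. The same bound holds, with a smaller $c$, if we also require $S$ and $S+z$ to be typical. On this event, adding $z$ reverses $b_o$.

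With probability $1/8-o(1)$, the test example $x$ is a probe whose index is unused in $S$, so that its $\zeta_l$ is zero in both models. By the claim, its two margins have opposite signs and absolute values at least $s/3$. Its two predictions therefore differ by at least $cs$, and $\beta_h(P)\ge cs/L^2$. ∎

*Proof of Theorem 3.1.* Up to constants, $r(m,\lambda)$ equals
$$(\mu m)^{-1/2}\ \text{ for }1\le\mu\le m,\qquad \mu^{-3/4}m^{-1/2}\ \text{ for }m^{-2/3}\le\mu\le1,\qquad 1\ \text{ for }\mu\le m^{-2/3}.$$
The upper bound follows from Theorem 3.2 in the first two ranges, and it is trivial in the third.

The lower bound is Theorem 3.3 for $\mu\ge1$ and Theorem 3.4 for $m^{-2/3}\le\mu\le L^{-6}$. In the remaining cases we use monotonicity in $\lambda$. For $L^{-6}\le\mu\le1$, we have $\beta_h^*\ge cm^{-1/2}\ge cL^{-9/2}r$. For $\mu\le m^{-2/3}$, we have $\beta_h^*\ge cL^{-2}$. ∎

The exponent $5/3$ is caused by distributions whose expected cross-entropy on test examples is large. If that loss is at most polylogarithmic in $m$ at both sample sizes in the definition of $\eta$, then so is $\eta$. Theorem 3.2 then gives the rate $1/(m\sqrt\lambda)$, up to logarithms, all the way down to $\lambda=m^{-2}$.

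## 4 An upper bound on the generalization error

Let $\ell$ be a loss with values in $[0,1]$ that is $\tau$-Lipschitz in the predicted probability. Let $R_{gen}$ be the expected loss of the model trained on $m$ examples, and let $R_{loo}$ be its leave-one-out estimate.

**Corollary 4.1 (Hypothesis stability generalization bound).** *For large $m$, every $P$, every $0<\lambda\le1$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$|R_{gen}-R_{loo}|\le\sqrt{\frac1\varepsilon\Big(\frac1{2m}+C\tau\big(\lambda^{-1/2}m^{-1}+\lambda^{-3/4}m^{-5/4}\big)\ln^4m\Big)} .$$

*Proof.* Lemma 9 of [5] states that $\mathbf E(R_{gen}-R_{loo})^2\le1/(2m)+3\beta$ for a symmetric algorithm with hypothesis stability $\beta$ and losses in $[0,1]$. Apply Theorem 3.1 and Markov's inequality. ∎

The leave-one-out error is thus consistent, uniformly over distributions and dimensions, whenever $\lambda m^{5/3}/\ln^{16/3}m\to\infty$.

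The training error has no such guarantee for $\lambda\le1/m$. In Example 3.1, every training margin is then at least $1/4$. The absolute training loss is therefore at most $\sigma(-1/4)<0.44$, while the generalization error tends to $1/2$.

## 5 Conclusion and future work

For regularized logistic regression, the two kinds of stability have different critical penalties. Up to logarithmic factors, these are $m^{-1}$ for pointwise hypothesis stability and $m^{-5/3}$ for hypothesis stability. Between them, an example can strongly affect its own prediction while having almost no effect on the prediction at an independent example.

The powers of $m$ and $\lambda$ in Theorem 3.1 are exact, but the logarithmic factors are not matched. In particular, below the critical penalty we prove only $\beta_h^*\ge c/\ln^2m$, rather than a constant lower bound. The extremal distributions depend on $m$ and $\lambda$. The upper bound does not cover the classification loss or the unclipped cross-entropy, since neither is Lipschitz in the predicted probability.

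Lemma 3.1 does not involve the logistic loss, so it may also be useful for other regularized linear methods. It remains open whether the leave-one-out error itself can fail just below $\lambda=m^{-5/3}$.

## References

[1] A. Aghbalou and G. Staerman. Hypothesis transfer learning with surrogate classification losses: generalization bounds through algorithmic stability. *ICML*, 2023. arXiv:2305.19694.

[2] N. Arsov, M. Pavlovski and L. Kocarev. Stability of decision trees and logistic regression. arXiv:1903.00816, 2019.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 2010.

[4] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 2002.

[6] L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25, 1979.

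[7] D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters* 8, 1979.

[8] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11, 1999.

[9] J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

[10] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov hyperbolic metric spaces. *Duke Mathematical Journal* 134, 2006. arXiv:math/0410422.

[11] K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. *AISTATS*, 2020. arXiv:2003.01770.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15, 2003.
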